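# Curating an Event with Ex-post Budget Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the event curation problem of Hajiaghayi, Lahaie, Mahdavi and Shin, a designer hires plus agents with money collected from minus agents, whose presence harms the event. Their $(1-1/e-\varepsilon)$-approximation needs separable submodular utility and independent regular priors, and it balances the budget only in expectation.

We obtain the same ratio with no deficit at any type profile. The utility may be any nonnegative monotone submodular function of the hired plus agents and the excluded minus agents. The prior may be any correlated distribution on finite type sets whose probabilities can be queried. The mechanism is dominant-strategy truthful and individually rational in expectation over its allocation lottery, and the benchmark is the best deficit-free mechanism of that kind. For fixed $\varepsilon$, the running time is quasi-polynomial when each minus agent's positive values are within a polynomial factor of one another.

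Under the original ex-ante constraint, we obtain the ratio in polynomial time for the same utilities and independent priors, regular or not. Beating $1-1/e$ by a constant takes exponentially many value queries.

## 1 Introduction

A self-financing event pays for the participants it wants by admitting participants it would rather do without. Hajiaghayi et al. [2026] formulated this as a two-sided mechanism design problem. Their main approximation theorem gives a dominant-strategy incentive-compatible (DSIC), individually rational (IR) and ex-ante budget-balanced (BB) mechanism with ratio $1-1/e-O(\varepsilon)$. It assumes independent regular priors and a utility that is a sum of two submodular functions, one for each side. Two examples show what this leaves out.

**Example 1: An unreliable sponsor.** A conference cares only about one speaker, who costs $1$. Its sponsor has value $H$ with probability $1/H$ and value $0$ otherwise. The optimal ex-ante BB mechanism always hires the speaker, and so it runs a deficit with probability $1-1/H$. An organizer without reserves can hire only with probability $1/H$. Deficit-free mechanisms must therefore be compared with the best deficit-free mechanism.

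**Example 2: A saturating audience.** Suppose that satisfaction is an increasing concave function of speaker quality minus advertising nuisance. Hiring a speaker and dropping an advertiser are then substitutes. The utility is submodular in these decisions, but it is not separable.

**Our model.** We allow any nonnegative monotone submodular function of the hired plus agents and the excluded minus agents. Allocations may be lotteries, and agents evaluate them in expectation. There are $N$ agents, each with at most $K$ types. Let $\chi\in[0,1]$ be the curvature of the utility, and put $\alpha=1-\chi/e$. Then $\alpha\ge1-1/e$ always, and $\alpha=1$ for additive utility. Each guarantee below is relative to the best DSIC and IR mechanism under the same budget constraint.

1. **Ex-post BB (Theorem 5, the main result).** For any prior given by a probability oracle, we give a DSIC, IR and ex-post BB mechanism with ratio $\alpha-\varepsilon$. It runs in time $(NK)^{\mathrm{poly}(\log(NKH),1/\varepsilon)}$, where $H$ bounds the ratio between positive values of a minus agent. No large-market assumption is needed.
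2. **Polynomial time (Theorem 4).** The ratio $\alpha-\varepsilon$ is achievable in polynomial time under ex-ante BB for independent priors. The same holds under either budget constraint for correlated priors with an explicitly listed support.
3. **Tightness (Theorem 11).** Under either constraint, beating $1-1/e$ by a constant for all such utilities takes exponentially many value queries.

The second result answers the question of Hajiaghayi et al. on irregular priors, and their question on non-separable utility for the class above. Appendix D treats continuous independent priors with bounded support. For ex-post BB, that extension needs supports bounded away from zero.

### 1.1 Our Results and Techniques

A DSIC mechanism amounts to offering each agent a random price that depends on the others' reports. Both budget constraints are linear in the probabilities of these offers. When polynomially many offers suffice, we run continuous greedy on both sides at once. This combines known tools, and it needs neither a budget grid nor regularity.

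Ex-post balance is harder, even for independent priors. There are up to $K^N$ budget constraints. An offer to a plus agent must be funded at every profile where it would be accepted, including profiles of probability zero. The funds come from minus prices that may themselves depend on the plus agents' bids.

We give each profile its own shadow price for money, exponential in its current deficit. Plus offers grow until none is worth its cost at these prices. Each minus agent's price distribution then takes a small greedy step. The optimal mechanism balances every budget, so its shadow revenue covers its shadow spending. That spending in turn nearly covers the marginal value of its hires. The minus step therefore makes enough progress for both sides.

At the end we cut back the offers that cause large deficits. The shadow prices are scaled so that the analysis has already paid for this loss. Each update involves only profiles that differ in one report, and there are few rounds. We can thus compute the prices at the reported profile without constructing the rest of the mechanism.

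## 2 Related Work

**Event curation.** Hajiaghayi et al. [2026] reach ex-post balance in two ways. One uses the payment transformation of Brustle et al. [2017], which retains only Bayesian incentives and interim IR. The other assumes a large market and balances the budget with high probability. Their $1-1/e$ analysis uses exact maximizers of multilinear programs. The efficient method they refer to loses a second factor of $1-1/e$, which Theorem 4 avoids.

**Budget-feasible mechanism design.** In the literature begun by Singer [2010], the budget is exogenous. For independent priors and submodular value, Balkanski and Hartline [2016] approach $1-1/e$ in large markets, and $(1-1/e)^2$ in polynomial time. Eden et al. [2026] give constant factors under hard budgets for additive objectives that subtract costs or payments.

**Computing mechanisms.** Optimal randomized mechanisms solve linear programs over all type profiles [Conitzer and Sandholm, 2002]. Dobzinski et al. [2011] study correlated auctions with explicit and oracle priors, the two access models used here. The general reductions of Cai et al. [2013] provide Bayesian incentives.

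**Submodular optimization.** We use continuous greedy [Calinescu et al., 2011], the curvature decomposition of Sviridenko et al. [2017], and the time-varying weight of Feldman [2021]. Testing a multiplicative update at its future point is due to Ene et al. [2019]. Exponential penalties are standard [Awerbuch and Khandekar, 2009; Chekuri et al., 2015], as is recursive simulation of a distributed algorithm [Parnas and Ron, 2007]. The packing algorithm of Ene et al. does not apply directly. It normalizes globally, and its depth grows with the logarithm of the number of constraints. Our constraints are exponentially many and have mixed signs.

## 3 Model

There are $n\ge1$ plus agents, indexed by $i$, and $m\ge1$ minus agents, indexed by $j$. Let $N=n+m$. Agent $k$ has a type $\theta_k$ in a set $\Theta_k\subset\mathbb R_{\ge0}$ of size at most $K$. The type is a cost for a plus agent and a value for a minus agent. The profile $\theta$ is drawn from a prior $D$ on $\Theta=\prod_k\Theta_k$.

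**Utilities.** An agent is *active* if it is a hired plus agent or an excluded minus agent. The designer receives $f(S)$ when $S$ is the active set. The function $f$ is nonnegative, monotone and submodular, and is accessed by value queries. We take $f(\emptyset)=0$, since adding a nonnegative constant only improves ratios. Write $f(k\mid S)=f(S\cup\{k\})-f(S)$.

The *curvature* is the least $\chi\ge0$ with $f(k\mid[N]\setminus\{k\})\ge(1-\chi)f(k)$ for all $k$. Put
$$h(S)=\sum_{k\in S}f(k\mid[N]\setminus\{k\}),\qquad g=f-h.$$
Then $g$ is monotone submodular and $g\le\chi f$. Hence $(1-1/e)g+h\ge\alpha f$, where $\alpha=1-\chi/e$.

**Desiderata.** A mechanism maps reports to an allocation lottery and payments $t_k\ge0$. If agent $k$ joins with probability $x_k$, the payoffs are $t_i-\theta_ix_i$ and $\theta_jx_j-t_j$. DSIC and IR require that truth-telling maximize the payoff and make it nonnegative, whatever the others report.

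A mechanism is *ex-post BB* if $\sum_it_i\le\sum_jt_j$ at every $\theta\in\Theta$. It is *ex-ante BB* if this holds in expectation under $D$. Let $\mathrm{OPT}$ be the largest expected utility of a DSIC and IR mechanism under the budget constraint in question. Running times count oracle calls and elementary real operations.

**Offers and plans.** A *line* $\ell=(k,\theta_{-k})$ consists of the profiles obtained by varying agent $k$'s type. An *offer* is a pair $o=(\ell,p)$ with price $p\in\Theta_k$. On minus lines we also allow $p=\infty$. A plus agent accepts if $\theta_i\le p$, and a minus agent accepts if $\theta_j\ge p$. For a nonnegative vector $z$ indexed by offers, define
$$y_i(z,\theta)=\sum_{p\ge\theta_i}z_{i,\theta_{-i},p},\qquad y_j(z,\theta)=\sum_{p>\theta_j}z_{j,\theta_{-j},p},$$
$$P_\theta(z)=\sum_i\sum_{p\ge\theta_i}p\,z_{i,\theta_{-i},p},\qquad R_\theta(z)=\sum_j\sum_{p\le\theta_j}p\,z_{j,\theta_{-j},p}.$$

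A *plan* is such a vector with mass at most $1$ on each line. To run it, draw an offer independently on each line through the reported profile, with missing mass meaning no offer. The agents who accept join the event. Each agent's payment is its expected accepted price, so spending is $P_\theta(z)$ and revenue is $R_\theta(z)$. This mechanism is DSIC and IR, because no agent influences its own offer.

With these payments, an ex-post BB plan has no deficit under any outcome of the lottery. One may instead transfer the drawn prices. Truthfulness and IR then hold for every outcome, and the budget balances at each profile in expectation over the lottery. We do not claim both outcome-by-outcome guarantees at once.

The converse is a discrete form of the lemma of Myerson [1981].

**Lemma 1 (Plans suffice).** *For every DSIC and IR mechanism there is a plan $z$ such that, at every $\theta$, agent $k$ is active with probability $y_k(z,\theta)$, and $P_\theta(z)\le\sum_it_i(\theta)$ and $R_\theta(z)\ge\sum_jt_j(\theta)$.*

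Fix an optimal mechanism and its plan $z^*$. Let $O_g$ and $O_h$ be that mechanism's expected values of $g$ and $h$.

For $y\in\mathbb R^N_{\ge0}$, let $S_y$ contain each $k$ independently with probability $1-e^{-y_k}$, and put $\hat g(y)=\mathbb E\,g(S_y)$. Define
$$G(z)=\sum_\theta D(\theta)\,\hat g(y(z,\theta)),\qquad L(z)=\sum_\theta D(\theta)\sum_kh(k)\,y_k(z,\theta)=\sum_oL_oz_o.$$
For an offer $o$ to agent $k$, let $s_o$ be $f(k)$ times the probability of the profiles on its line at which $o$ makes $k$ active.

**Lemma 2 (Relaxation).** *Let $z\ge0$.*

1. *$\nabla G(z)$ is nonnegative, and it does not increase when the vectors $y(z,\theta)$ increase. Moreover, $\langle\nabla G(z),z\rangle\le G(z)$, and $G(\xi z)\ge\xi G(z)$ for $\xi\in[0,1]$.*
2. *If $z$ is a plan, its expected utility is at least $G(z)+L(z)$.*
3. *$\langle\nabla G(z),z^*\rangle\ge O_g-G(z)$ and $L(z^*)=O_h$.*
4. *If $z$ is a BB plan, then $\langle s,z\rangle\le N\cdot\mathrm{OPT}$.*

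Throughout, $0<\varepsilon\le1/4$ and $\nu=\varepsilon/N$. All gradients are estimated from one sample, drawn independently of the reports.

**Lemma 3 (One sample for all gradients).** *A random sample of size $\mathrm{poly}(N,1/\varepsilon)$ determines estimates $\tilde G_o(z)\ge0$ such that, with probability at least $1-\varepsilon$,*
$$\partial_oG(z)-\nu s_o\le\tilde G_o(z)\le\partial_oG(z)\qquad\text{for all }o\text{ and all }z\ge0.$$
*Each estimate is computable in polynomial time from $D(\theta)$ and $y(z,\theta)$ on the line of $o$.*

We call the sample *good* if these inequalities hold.

## 4 Beyond Separable Utility and Regular Priors

We begin with the cases in which a polytope $Z$ of BB plans of polynomial size suffices. For independent priors and ex-ante BB, $Z$ consists of the BB plans that ignore the others' reports. For a listed support, it consists of BB plans that use only lines near the support. Appendix B gives the details.

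> **Algorithm 1: Joint posted pricing**
>
> 1. Set $z=0$, $a=1/e$ and $T=\lceil N^2/\varepsilon\rceil$.
> 2. Repeat $T$ times: find $d\in Z$ maximizing $\sum_o(a\tilde G_o(z)+L_o)d_o$, add $d/T$ to $z$, and multiply $a$ by $e^{1/T}$.
> 3. Run the plan $z$.

**Theorem 4.** *For monotone submodular $f$ and finite type sets, there is a DSIC, IR and BB mechanism with expected utility at least $(\alpha-4\varepsilon)\mathrm{OPT}$, computable in time polynomial in the input size and $1/\varepsilon$, in each of these cases:*

1. *The types are independent with given marginals, and the constraint is ex-ante BB. The mechanism can then be run by posting random prices in advance.*
2. *The prior is given by listing its support and probabilities, and the constraint is ex-ante or ex-post BB.*

## 5 Ex-post Budget Balance

We now assume only that $D(\theta)$ can be evaluated, up to a common positive factor. This covers independent priors, whose support is usually too large to list. In this section $\mathrm{OPT}$ is the ex-post BB optimum.

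Two parameters control the running time. List the positive types of a minus agent as $v_1<v_2<\cdots$, and put $v_0=0$. Let $\kappa$ be the maximum of $1$ and the sums $\sum_b(1-v_{b-1}/v_b)$ over all minus agents. If each minus agent's positive types are within a factor $H$ of one another, then
$$\kappa\le\min\{K,\,1+\ln H\}.$$

Next, let $V(\theta)=\sum_j\theta_j$, and let $V_{\min}$ be its least positive value. Put
$$\rho=\max\Big\{1,\ \sum_i\min\{1,\max\Theta_i/V_{\min}\}\Big\}\le n,$$
with $\rho=1$ if $V$ is identically zero.

### 5.1 Local Shadow Pricing

**Theorem 5.** *For every monotone submodular $f$ and every prior on finite type sets, Algorithm 2 is DSIC, IR and ex-post BB, and its expected utility is at least $(\alpha-11\varepsilon)\mathrm{OPT}$. Given oracles for $f$ and $D$, it computes the outcome at any reported profile in time*
$$(NK)^{O(\kappa^2\varepsilon^{-5}\log^3(K\rho/\varepsilon))}.$$

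For fixed $\varepsilon$, this time is quasi-polynomial whenever $H$ is. It is polynomial when $K$ and $\rho$ are bounded, for example when all types come from a fixed finite set of positive numbers and $n=O(m)$.

The algorithm uses the constants
$$\gamma=\frac\varepsilon\kappa,\qquad\sigma=\frac\gamma{K\rho},\qquad\beta=\frac{\varepsilon\sigma}{4K},\qquad\eta=\frac{\ln(2/\beta)}\gamma\ge1,$$
$$\delta=\frac\varepsilon\eta,\qquad T=\Big\lceil\frac\eta{\varepsilon^2}\Big\rceil,\qquad J=1+\Big\lceil\log_{1+\delta}\frac2\sigma\Big\rceil.$$

**Reserve and seed.** The plan $z^{\rm res}$ hires nobody and offers each minus agent the price $v_b$ with probability $(1-v_{b-1}/v_b)/\kappa$. Its payments telescope, so $R_\theta(z^{\rm res})=V(\theta)/\kappa$.

The function $V$ is constant on a plus line. For a plus offer $o$ with price $p$, put $\bar z_o=\min\{1,V/p\}$, with $\bar z_o=1$ if $p=0$. We discard offers with $\bar z_o=0$, since no ex-post BB plan uses them. The *seed* $z^0$ puts mass $\sigma\bar z_o$ on each plus offer and mass $\varepsilon$ on the price $\infty$ of each minus line.

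**Rows.** Each constraint is a *row* $r$ with a demand $A_r(z)$ and a supply $B_r(z,\tau)$, where $\tau\in[0,1]$ is time.

- A profile with $V(\theta)>0$ has a *budget row*, with $A_r=P_\theta(z)/V(\theta)$ and $B_r=R_\theta(z)/V(\theta)$.
- A plus line has a *capacity row*, with $A_r$ equal to the mass on that line and $B_r=\tau$.

Let $A_{ro}$ and $B_{ro}$ be the coefficients of $z_o$. A plus offer *lies in* $r$ if $A_{ro}>0$. The *excess* of a row is $X_r=A_r-B_r$. The choice of $\sigma$ gives
$$A_r(z^0)\le\sigma K\rho=\gamma\qquad\text{for every row }r.\tag{1}$$

**Shadow prices.** Give plus offers and rows the fixed weights
$$w_o=\tilde G_o(z^0)+\nu s_o+L_o,\qquad\omega_r=\sum_{o\text{ in }r}w_o\bar z_o.$$
The current and anticipated prices of a row are
$$\lambda_r=\eta\beta\omega_r\,e^{\eta(X_r-\gamma)},\qquad\hat\lambda_r=\lambda_r\,e^{\eta\delta A_r(z)}.$$

> **Algorithm 2: Local shadow pricing**
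>
> 1. Draw the sample of Lemma 3. Set $z=z^0$, $\tau=0$ and $a=1/e$.
> 2. Repeat the following *phase* $T$ times.
>    - **Hire.** In each of $J$ rounds, multiply $z_o$ by $1+\delta$ simultaneously for all plus offers that pass the test
>    $$a\,\tilde G_o((1+\delta)z)+L_o>\sum_rA_{ro}\hat\lambda_r.$$
>    - **Collect.** On all minus lines simultaneously, add $1/T$ to the offer with the highest score
>    $$a\,\tilde G_o((1+\delta)z)+L_o+\sum_rB_{ro}\lambda_r,$$
>    breaking ties by price. Add $1/T$ to $\tau$.
>    - **Reweight.** Multiply $a$ by $e^{1/T}$.
> 3. **Repair.** Call a row *bad* if $X_r>2\gamma$. Reset every plus offer in a bad row to its seed value, obtaining $z'$.
> 4. Run the plan $z^{\rm out}=(1-3\varepsilon)z'+2\varepsilon z^{\rm res}$.

The plan is defined without reference to the reports. The reports determine only which of its entries we evaluate.

**Proof overview.** Feasibility comes from the repair step and the reserve, so it does not depend on the quality of the sample.

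**Lemma 6 (Feasibility and locality).** *For every sample, $z^{\rm out}$ is an ex-post BB plan. Its entries on any line can be computed within the time bound of Theorem 5.*

The remaining lemmas assume a good sample. We track the potential
$$\Psi=aG(z)+L(z)-\frac1\eta\sum_r\lambda_r.$$
Although there are exponentially many rows, their total initial penalty is small.

**Lemma 7 (Initial potential).** *Every plus offer satisfies $\partial_oG(z)+L_o\le w_o$ for all $z\ge z^0$. Initially, $\Psi\ge-\varepsilon\,\mathrm{OPT}$.*

The next bound keeps $\hat\lambda_r$ close to $\lambda_r$ and limits how often an offer can grow.

**Lemma 8 (Bounded demand).** *At all times, $z_o\le2\bar z_o$ for every plus offer and $A_r(z)\le3$ for every row.*

**Lemma 9 (Progress).** *A phase that starts with weight $a$ increases $\Psi$ by at least*
$$\frac1T\big[(1-4\varepsilon)(aO_g+O_h)-\varepsilon\,\mathrm{OPT}\big].$$

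**Lemma 10 (Cost of repair).** *$G(z')+L(z')$ is at least the value of $\Psi$ after the last phase.*

We now combine the lemmas. The starting weights of the phases have average
$$\frac1T\sum_{b=0}^{T-1}e^{b/T-1}\ge e^{-1/T}(1-1/e)\ge(1-\varepsilon)(1-1/e).\tag{2}$$
Lemmas 7, 9 and 10 therefore give
$$G(z')+L(z')\ge(1-5\varepsilon)\big[(1-1/e)O_g+O_h\big]-2\varepsilon\,\mathrm{OPT}\ge(\alpha-7\varepsilon)\mathrm{OPT}.$$
Here we assume $\varepsilon<1/11$, as the utility bound is otherwise trivial. By Lemma 2, the utility of $z^{\rm out}$ is at least $(1-3\varepsilon)(\alpha-7\varepsilon)\mathrm{OPT}$. The sample is good with probability at least $1-\varepsilon$. Together with Lemma 6, this proves Theorem 5. ∎

### 5.2 Tightness

The usual hidden-set argument [Nemhauser and Wolsey, 1978; Vondrák, 2013] survives lotteries and an ex-ante budget.

**Theorem 11.** *Fix $\varepsilon>0$ and either benchmark. Suppose that a mechanism is IR and ex-ante BB and has ratio $1-1/e+\varepsilon$ for all monotone submodular utilities. Then it makes $e^{\Omega(n)}$ value queries for infinitely many $n$. This holds even with one minus agent, known types and separable utility.*

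## 6 Conclusion

For submodular event curation with allocation lotteries, the ratio $1-1/e-\varepsilon$ is compatible with dominant strategies and ex-post budget balance. It holds for arbitrary finite priors, in quasi-polynomial time for fixed $\varepsilon$ and polynomial value ranges. We leave open whether polynomial time suffices under ex-post BB for all independent priors. Another question is what can be achieved when IR and budget balance must both hold for every outcome of the lottery.

## A Remaining Proofs in Section 3

### A.1 Proof of Lemma 1

Fix a plus line with types $c_1<\dots<c_q$, allocations $x^b$ and payments $t^b$. Put $x^{q+1}=t^{q+1}=0$. Adding the two incentive constraints between adjacent types gives $x^b\ge x^{b+1}$. Assign mass $x^b-x^{b+1}$ to the price $c_b$. DSIC for $b<q$ and IR for $b=q$ give
$$t^b-t^{b+1}\ge c_b(x^b-x^{b+1}).$$
Summing from any type up to $c_q$ shows that the plan has the same allocation and pays no more.

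On a minus line with types $v_1<\dots<v_q$, put $x^0=t^0=0$. The same argument gives $x^b\ge x^{b-1}$ and
$$t^b-t^{b-1}\le v_b(x^b-x^{b-1}).$$
Assign mass $x^b-x^{b-1}$ to $v_b$ and mass $1-x^q$ to $\infty$. The plan has the same allocation and collects no less. ∎

### A.2 Proof of Lemma 2

Differentiation gives $\partial_k\hat g(y)=\mathbb E\,g(k\mid S_y)$. This lies in $[0,f(k)]$ and is nonincreasing in $y$ by submodularity. The derivative $\partial_oG$ is the sum of $D(\theta)\,\partial_k\hat g(y(z,\theta))$ over the profiles at which $o$ makes $k$ active. Thus $G$ is concave along nonnegative directions, and $G(0)=0$. This proves part 1.

Given the profile, a plan activates the agents independently, with probabilities at least $y_k\ge1-e^{-y_k}$. This proves part 2.

For part 3, fix $\theta$. Let $S^*$ be the optimal mechanism's active set at $\theta$, drawn independently of $S=S_{y(z,\theta)}$. Then
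$$g(S^*)\le g(S)+\sum_{k\in S^*}g(k\mid S).$$
Take expectations, use $\Pr[k\in S^*]=y_k(z^*,\theta)$, and average over $\theta$. The identity for $L$ follows by linearity.

Finally, $\langle s,z\rangle=\sum_kf(k)\,\mathbb E_\theta\,y_k(z,\theta)$. Each term is at most the utility of the plan, which is at most $\mathrm{OPT}$. ∎

### A.3 Proof of Lemma 3

Round each probability $1-e^{-y_k}$ down to a multiple of $\nu/(4N)$. This changes the law of $S_y$ by at most $\nu/4$ in total variation. It therefore changes $\mathbb E\,g(k\mid S_y)$ by at most $\nu f(k)/4$.

Draw $M$ independent uniform vectors in $[0,1]^N$. Thresholding them at the rounded probabilities gives $M$ independent sets, over which we average $g(k\mid\cdot)$. There are at most $N(4N/\nu+1)^N$ pairs of an agent and a rounded vector. By Hoeffding's inequality and a union bound, $M=O(N\nu^{-2}\log(N/\varepsilon))$ makes all these averages accurate to $\nu f(k)/4$ with probability at least $1-\varepsilon$.

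Subtract $\nu f(k)/2$ from each average and take the positive part. On that event, the result lies between $\partial_k\hat g(y)-\nu f(k)$ and $\partial_k\hat g(y)$. Substituting it in the formula for $\partial_oG$ defines $\tilde G_o$. ∎

## B Remaining Proofs in Section 4

### B.1 Proof of Theorem 4

**Independent priors.** Use one variable $z_{k,p}$ for each agent and price, shared by all of that agent's lines. The polytope $Z$ is given by nonnegativity, $N$ mass constraints and the ex-ante budget constraint. Replace $z^*$ by its average over the others' types. By independence, this preserves expected payments and activity probabilities, so $z^*\in Z$.

Under a plan in $Z$, the agents are active independently even before conditioning on the profile. In this case we therefore use
$$G(z)=\hat g\big(\mathbb E_\theta\,y(z,\theta)\big),\qquad s_{k,p}=f(k)\Pr[p\text{ makes }k\text{ active}].$$
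The proofs of Lemmas 2 and 3 apply with this single vector in place of the vectors $y(z,\theta)$.

**Listed priors.** Keep the plus lines that meet the support, and let $\Theta'$ be their union. Keep the minus lines that meet $\Theta'$. Let $Z$ consist of the BB plans that vanish on all other lines. Such plans spend nothing outside $\Theta'$, so $Z$ has polynomial size. Restricting $z^*$ to the kept lines preserves activity on the support and revenue on $\Theta'$, and does not increase spending. Hence we may again take $z^*\in Z$.

**Analysis.** The output is an average of points of $Z$, so it is a BB plan. Assume a good sample. During a step, each $y_k$ changes by at most $1/T$, so $\partial_oG$ falls by at most $(N/T)s_o$. By Lemma 2(4), $(N/T)\langle s,d\rangle\le\varepsilon\,\mathrm{OPT}$. Adding $d/T$ therefore raises $aG+L$ by at least
$$\frac1T\Big[\sum_o(a\tilde G_o(z)+L_o)d_o-\varepsilon\,\mathrm{OPT}\Big]\ge\frac1T\big[a(O_g-G(z))+O_h-2\varepsilon\,\mathrm{OPT}\big].$$
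The inequality compares $d$ with $z^*$ and uses Lemmas 2 and 3.

Increasing $a$ adds at least $aG(z)/T$. Summing over the steps and using (2), we end with $a=1$ and $G+L\ge(\alpha-3\varepsilon)\mathrm{OPT}$. Samples that are not good cost at most another $\varepsilon\,\mathrm{OPT}$. ∎

## C Remaining Proofs in Section 5

### C.1 Proof of Lemma 6

After the repair, each bad row has demand at most $\gamma$ by (1). No demand increases and no supply changes. Thus every row has excess at most $2\gamma$.

In $z^{\rm out}$, a plus line has mass at most $(1-3\varepsilon)(1+2\gamma)\le1$. A minus line has mass at most $(1-3\varepsilon)(1+\varepsilon)+2\varepsilon\le1$. If $V(\theta)>0$, then
$$P_\theta(z^{\rm out})-R_\theta(z^{\rm out})\le2\gamma V(\theta)-2\varepsilon V(\theta)/\kappa=0.$$
If $V(\theta)=0$, all remaining plus offers at $\theta$ have price zero. Hence $z^{\rm out}$ is an ex-post BB plan.

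Consider the update of a line $\ell$ in a hiring round, a collection step or the repair. It uses the vectors $y(z,\theta)$ and the budget rows for $\theta\in\ell$, and possibly the capacity row of $\ell$. These data, including the weights $\omega_r$, are determined by the previous entries of $z$ and the values of $D$ on the at most $NK$ lines that meet $\ell$. Scaling $D$ changes no comparison.

We can therefore evaluate a line by a recursion with branching at most $NK$ and polynomial work at each node. Put $\Lambda=\log(K\rho/\varepsilon)$. Since $\kappa\le K$, we have $\eta=O(\kappa\Lambda/\varepsilon)$, $T=O(\kappa\Lambda/\varepsilon^3)$ and $J=O(\kappa\Lambda^2/\varepsilon^2)$. The depth is $T(J+1)+1=O(\kappa^2\Lambda^3/\varepsilon^5)$. All calls share one sample, so they evaluate the same plan. ∎

### C.2 Proof of Lemma 7

For $z\ge z^0$ we have $\partial_oG(z)\le\partial_oG(z^0)\le\tilde G_o(z^0)+\nu s_o$. This is the first claim.

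By (1), the vector $z^0+\varepsilon z^{\rm res}$ is an ex-post BB plan, and it dominates $z^0$. Lemma 2 then gives
$$\sigma\sum_{o\text{ plus}}w_o\bar z_o\le\langle\nabla G(z^0),z^0\rangle+L(z^0)+\nu\langle s,z^0\rangle\le(1+\varepsilon)\mathrm{OPT}.$$
Each plus offer lies in at most $K+1\le2K$ rows, so $\sum_r\omega_r\le4K\,\mathrm{OPT}/\sigma$. Initially $X_r\le\gamma$, and hence
$$\frac1\eta\sum_r\lambda_r\le\beta\sum_r\omega_r\le\varepsilon\,\mathrm{OPT}.\qquad∎$$

### C.3 Proof of Lemma 8

Finite prices have total mass at most $\tau$ on each minus line, so every supply is at most $1$. Call an offer $o$ in row $r$ *heavy in $r$* if $2\omega_rA_{ro}\ge w_o$, and *light* otherwise.

Suppose that an offer heavy in $r$ passes the test. Lemmas 3 and 7 give
$$A_{ro}\hat\lambda_r<w_o\le2\omega_rA_{ro}.$$
Thus $\omega_r>0$ and $\hat\lambda_r<2\omega_r$. Since $\eta\ge1$ and $\beta e^{\eta\gamma}=2$, it follows that
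$$(1+\delta)A_r(z)<B_r+2\gamma\le2.$$
The demand of $r$ is therefore below $2$ after this round. The contribution of the heavy offers starts at most $\gamma$ and grows only in such rounds, so it never exceeds $2$.

Every plus offer $o$ has a row with $A_{ro}\bar z_o=1$. If $\bar z_o=1$, take its capacity row. Otherwise take the budget row of a profile that accepts it. In that row $\omega_rA_{ro}\ge w_o$, so $o$ is heavy. Consequently $z_o\le2\bar z_o$.

A row with a light offer has $\omega_r>0$, and its light offers contribute at most
$$\sum_{o\text{ in }r}\frac{w_o}{2\omega_r}\cdot2\bar z_o=1.$$
The total demand is thus at most $3$. ∎

### C.4 Proof of Lemma 9

**Hiring does not decrease the potential.** A round starting at $z$ moves along a segment between $z$ and $(1+\delta)z$, with supplies fixed. On this segment, $\partial_oG\ge\tilde G_o((1+\delta)z)$, and each row price is at most the value $\hat\lambda_r$ used in the test. The derivative of $\Psi$ in a plus coordinate is $a\,\partial_oG+L_o-\sum_rA_{ro}\lambda_r$. It is therefore positive for every offer that passed.

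**Hiring exhausts the profitable offers.** From now on, $z$ and $\lambda_r$ denote the values after the $J$ hiring rounds. For every offer put
$$u_o=a\,\partial_oG((1+\delta)z)+L_o\ge0.$$
Since $\sigma(1+\delta)^J>2$, Lemma 8 shows that each plus offer failed a test in this phase. After that failure, the true gradient can only have fallen and the anticipated prices can only have risen. Lemma 8 and $\eta\delta=\varepsilon$ also give $\hat\lambda_r\le e^{3\varepsilon}\lambda_r$. Hence
$$u_o-\nu s_o\le e^{3\varepsilon}\sum_rA_{ro}\lambda_r\qquad\text{for every plus offer }o.\tag{3}$$

**Collection makes progress for both sides.** Let $d$ be the indicator vector of the chosen minus offers. The seed ensures $y_j(z,\theta)\ge\varepsilon$, and $1/T\le\varepsilon\delta$. Therefore $y(z+d/T,\theta)\le(1+\delta)y(z,\theta)$ for all $\theta$. By Lemmas 2(1) and 3,
$$G(z+d/T)-G(z)\ge\frac1T\sum_od_o\,\tilde G_o((1+\delta)z).$$

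The supply of row $r$ rises by $B_r(d,1)/T\le1/T$. Since $1-e^{-x}\ge x(1-x)$ for $x\ge0$ and $\eta/T\le\varepsilon$, its penalty $\lambda_r/\eta$ falls by at least $(1-\varepsilon)\lambda_rB_r(d,1)/T$. So $\Psi$ rises by at least $(1-\varepsilon)Q/T$, where
$$Q=\sum_{o\text{ minus}}d_o\big(a\tilde G_o((1+\delta)z)+L_o\big)+\sum_r\lambda_rB_r(d,1).$$

Apart from the capacity terms, which do not depend on $d$, this is the sum of the chosen scores. Scores are nonnegative, and $z^*$ has mass at most $1$ on each line. Replacing $d$ by the minus part of $z^*$ therefore cannot increase $Q$. Moreover, $B_r(z^*,1)\ge A_r(z^*)$, because $z^*$ is an ex-post BB plan. Using (3) and Lemma 2(4), we obtain
$$\begin{aligned}
Q&\ge\sum_{o\text{ minus}}z^*_o(u_o-\nu s_o)+\sum_{o\text{ plus}}z^*_o\sum_rA_{ro}\lambda_r\\
&\ge e^{-3\varepsilon}\langle u,z^*\rangle-\nu\langle s,z^*\rangle\\
&\ge e^{-3\varepsilon}\langle u,z^*\rangle-\varepsilon\,\mathrm{OPT}.
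\end{aligned}$$
In particular, $(1-\varepsilon)Q\ge(1-4\varepsilon)\langle u,z^*\rangle-\varepsilon\,\mathrm{OPT}$.

Parts 1 and 3 of Lemma 2 give $\langle u,z^*\rangle\ge aO_g+O_h-a(1+\delta)G(z)$. Since $(1-4\varepsilon)(1+\delta)\le1$, collection raises $\Psi$ by at least
$$\frac1T\big[(1-4\varepsilon)(aO_g+O_h)-aG(z)-\varepsilon\,\mathrm{OPT}\big].$$
Reweighting then adds $a(e^{1/T}-1)G(z+d/T)\ge aG(z)/T$. ∎

### C.5 Proof of Lemma 10

Let $z$ be the vector after the last phase, when $a=1$. The segment from $z'$ to $z$ lies above $z^0$. By Lemmas 7 and 8, the repair lowers $G+L$ by at most
$$\sum_{r\text{ bad}}\ \sum_{o\text{ in }r}w_oz_o\le\sum_{r\text{ bad}}2\omega_r.$$
A bad row has penalty $\lambda_r/\eta\ge\beta e^{\eta\gamma}\omega_r=2\omega_r$. The loss is thus at most the total penalty subtracted in $\Psi$. ∎

### C.6 Proof of Theorem 11

Fix a small $\zeta>0$. Put $b=1+\ln(1/\zeta)$ and $n=\lceil2b/\zeta\rceil q$ for a large integer $q$. All plus agents have cost $1$. The single minus agent has value $q$ and does not affect the utility.

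Let $\varphi(x)=e^{-x}$ on $[0,\zeta]$ and $\varphi(x)=e^{-\zeta}(1+\zeta-x)$ on $[\zeta,1]$. For a set $U$ of $q$ plus agents, define
$$f_U(S)=\min\big\{1-\zeta,\ 1-e^{-|S\setminus U|/q}\varphi(|S\cap U|/q)\big\},\qquad f_0(S)=\min\big\{1-\zeta,\ 1-e^{-|S|/q}\big\}.$$
Both partial derivatives of $1-e^{-y}\varphi(x)$ are nonnegative and nonincreasing in each variable. Truncation preserves monotone submodularity, so $f_U$ is admissible, as is $f_0$. Hiring $U$ is ex-post BB and has value $1-\zeta$ under $f_U$.

The two functions agree on $S$ if $|S\cap U|\le\zeta q$ or $|S|\ge bq$. Choose $U$ uniformly at random. For a fixed $S$ with $|S|<bq$, we have $\mathbb E|S\cap U|\le\zeta q/2$. Hoeffding's bound for sampling without replacement shows that the functions differ on $S$ with probability at most $e^{-\zeta^2q/2}$.

On $f_0$, IR and BB force the expected number of hires to be at most $q$. By Jensen's inequality, the expected utility is at most $1-1/e$. Run a mechanism making at most $M$ queries on $f_0$ and $f_U$ with the same coins. Except with probability $(M+1)e^{-\zeta^2q/2}$, all answers and the value of the output agree. For some $U$, the ratio is therefore at most
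$$\frac{1-1/e+(M+1)e^{-\zeta^2q/2}}{1-\zeta}.$$
Taking $\zeta$ small in terms of $\varepsilon$ forces $M=e^{\Omega(n)}$. ∎

## D Continuous Distributions

**Proposition 12.** *Let $f$ be monotone submodular. Suppose that types are independent, type sets are closed intervals, and probabilities of intervals can be evaluated. Regularity is not assumed.*

1. *If all types lie in $[0,H]$ and the maximum expected revenue $B_{\max}>0$ is given, there is a DSIC, IR and ex-ante BB mechanism with ratio $\alpha-O(\varepsilon)$, running in time $\mathrm{poly}(N,1/\varepsilon,\log(NH/B_{\max}))$.*
2. *If all types lie in $[1,H]$, there is a DSIC, IR and ex-post BB mechanism with ratio $\alpha-O(\varepsilon)$, running in time $N^{\mathrm{poly}(\log(NH),1/\varepsilon)}$. The time is polynomial for fixed $H$ and $\varepsilon$ when $n=O(m)$.*

*Proof.* Use the grid $0,\mu,\mu(1+\varepsilon),\mu(1+\varepsilon)^2,\dots$, with $\mu=\varepsilon B_{\max}/(4N)$ in part 1 and $\mu=1$ in part 2. Round costs up and values down. A type accepts a grid price exactly when its rounded type does. A plan for the rounded instance therefore keeps its utility, incentives and budget balance on the original instance. By Theorems 4 and 5, it suffices to show that rounding loses at most a $3\varepsilon$ fraction of the optimum.

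Take a feasible mechanism for the original instance. Given rounded reports, draw original types independently from their conditional distributions, and use that mechanism's allocation. For a class of probability zero, use any fixed type in the class. This preserves expected utility.

Fix the other agents' drawn types. By Myerson's lemma, an agent's allocation is a mixture of threshold rules. Transferring the threshold upon acceptance pays a plus agent no more, and charges a minus agent no less, than the original mechanism does.

A threshold $p$ splits at most one rounded class. After resampling, it therefore acts as a lottery over adjacent grid prices that does not depend on the agent's report. Any accepted price is at most $(1+\varepsilon)p+\mu$ for a plus agent and at least $p/(1+\varepsilon)-\mu$ for a minus agent. The expected payments of these lotteries make the new mechanism DSIC and IR.

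Let $P$ and $R$ be the original mechanism's expected spending and revenue given the rounded profile. The new spending is at most $(1+\varepsilon)P+n\mu$, and the new revenue is at least $R/(1+\varepsilon)-m\mu$. Cancel all hires and plus payments with probability $1-(1+\varepsilon)^{-2}$. This loses at most a $2\varepsilon$ fraction of the utility. After averaging payments over this coin, the deficit is at most
$$\frac{P-R}{1+\varepsilon}+N\mu.$$

In part 2, all thresholds are at least $\mu$, so the additive terms are absent and the mechanism is ex-post BB.

In part 1, rounding the monopoly prices down and hiring nobody yields expected revenue at least $B_{\max}/(1+\varepsilon)-m\mu\ge B_{\max}/4$. Using that mechanism with probability $\varepsilon$ covers the expected deficit $N\mu$ and loses at most another $\varepsilon$ fraction of the utility. ∎
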